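# How Many Clusters Does the Gradient Wild Bootstrap Need? Distant Alternatives in Instrumental Variable Quantile Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Zhang (2024a) show that gradient wild bootstrap tests for instrumental variable quantile regressions have local power with five or six strong clusters, and they invert the tests to obtain confidence sets. We ask whether these sets shrink to the true value. They need not, even with i.i.d. data and a strong instrument in every cluster. In the Gaussian IV model at the median, for any number of clusters, enough endogeneity gives the unstudentized Wald test zero limiting power against an interval of fixed alternatives. We also find sharp consistency thresholds for the Anderson–Rubin test in experiments with log-concave errors and for the studentized Wald test in general i.i.d. designs. At the first decile and the 10% level, they correspond to roughly 160 and 130 equal clusters. Studentization helps against fixed alternatives. However, when clusters differ only in size, it never raises local power and can multiply the type II error by an exponentially large factor. Last, we give a tuning-free procedure with the same local power whose confidence sets shrink at the estimator's rate with five or six strong clusters.

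## 1 Introduction

The instrumental variable quantile regression (IVQR) of Chernozhukov and Hansen (2006) is a standard tool for measuring distributional effects, and many datasets to which it is applied contain only a few large clusters. For this setting, Wang and Zhang (2024a, hereafter WZ) propose a gradient wild bootstrap. It evaluates the cluster scores at the hypothesized parameter value, changes their signs, adds them to the gradient of the objective, and re-estimates the model. WZ establish size control for a Wald test, a studentized Wald test, and an Anderson–Rubin (AR) test. They prove that the Wald tests have local power with five strong clusters at the 10% level and six at the 5% level. They describe the studentized test as the more powerful one against distant local alternatives.

However, a confidence set is obtained by running the test at every candidate value, and most candidates are not local to the truth. At such a value the bootstrap perturbation does not vanish. The bootstrap estimator then depends on the global shape of a bounded and asymmetric moment function. This paper asks whether distant values are rejected, and which test rejects them more often.

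We obtain three answers. First, the local ranking can be the opposite of the one suggested. If the clusters differ only in size, the unstudentized test is at least as powerful against every local alternative, and typically strictly more so. The two powers can approach 1 and 1/2.

Second, behavior against fixed alternatives is governed by one number, the upper $\alpha$-quantile $\kappa$ of a randomly signed sum of the cluster shares. At a quantile $\tau\le1/2$, the studentized test is consistent in every identified i.i.d. design if $\kappa<\tau/(1-\tau)$. The other two tests are consistent in every randomized experiment with log-concave errors if $\kappa\le\tau$. Both thresholds are sharp. At the median of the Gaussian IV model, the unstudentized test can have limiting power zero where the studentized test has limiting power one.

Third, these additional clusters are not needed for inference itself. A secant bootstrap, which solves no perturbed program, reproduces WZ's Wald tests locally and gives shrinking confidence sets under their condition for local power.

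These results touch three lines of work. The first is inference with a fixed number of clusters. We rely on the link between the wild bootstrap and sign-change tests due to Canay, Santos, and Shaikh (2021), which builds on Canay, Romano, and Shaikh (2017). Lau (2025) computes the local power of the latter test, and Wang and Zhang (2024b) report an advantage of studentization for linear IV. In linear models, the unstudentized wild bootstrap is exactly a sign-change score test (Andreella and Finos, 2026), so the failures we find at fixed alternatives are due to nonlinearity. The weak inequality in our local comparison applies the argument of Lehmann and Stein (1949). What we add there is strictness and the size of the gap.

The second concerns the limits of local power analysis. See Hauck and Donner (1977) and Nelson and Savin (1990) for Wald tests, Paparoditis and Politis (2005) for resampling restricted residuals, and Kim and Kim (2026) for permutation tests. In our setting the test statistic behaves well, but the critical value overtakes it. We know of no earlier consistency thresholds for the null-imposed gradient bootstrap.

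The third is resampling of estimating equations. The perturbations in Parzen, Wei, and Ying (1994) and Hagemann (2017) do not depend on the hypothesized value, and our negative results do not apply to them. Our remedy combines the score bootstrap of Kline and Santos (2012) with the idea of reading a slope from the length of a score interval (Woodruff, 1952; Sen, 1966).

Section 2 describes the procedures and Section 3 states the results. All proofs are in the appendices.

**Notation.** We write $\iota$ for the $J$-vector of ones, $\mathbf G=\{-1,1\}^J$, $g\circ v$ for the coordinatewise product, $\|\cdot\|$ for the Euclidean norm, and $\mathbb P_n$ for the full-sample average. "W.p.a.1" means with probability approaching one.

## 2 Setup, Estimation, and Inference Procedure

### 2.1 Setup

There are $J$ clusters, with $J$ fixed. Cluster $j$ has $n_j$ observations $(y_{i,j},X_{i,j},W_{i,j},Z_{i,j})$, and $n_j/n\to\xi_j>0$. The regressor $X$ is scalar, and
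$$\mathbb P(y\le X\beta+W^\top\gamma\mid W,Z)=\tau .$$
As in WZ's simulations and application, we consider one quantile at a time and a scalar instrument $\Phi=\Phi(W,Z)$. We use unit weights and write $\Psi=(W^\top,\Phi)^\top$. We take $\tau\le1/2$, the other case being symmetric. The null hypothesis is $\beta=\beta_0$.

### 2.2 Estimation

Let $\rho_\tau(x)=x(\tau-1\{x\le0\})$ and $\eta=(r^\top,t)^\top$. Let $(\hat\gamma(b),\hat\theta(b))$ minimize $\mathbb P_n\rho_\tau(y-Xb-\Psi^\top\eta)$ over $\eta$, and let $\hat\beta$ minimize $|\hat\theta(b)|$ over a compact interval $\mathcal B$. All minimizers are measurable selections. Define
$$M_j(b,r)=\frac1n\sum_{i\le n_j}\big(\tau-1\{y_{i,j}\le X_{i,j}b+W_{i,j}^\top r\}\big)\Psi_{i,j}.$$
Let $S(b,r)\in\mathbb R^J$ collect the last coordinates of the $M_j(b,r)$. Put $S(b)=S(b,\hat\gamma(b))$ and $e=S(\hat\beta)$.

### 2.3 Gradient Wild Bootstrap Inference

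For $g\in\mathbf G$, WZ let $(\hat\gamma_g^*(b),\hat\theta_g^*(b))$ minimize
$$\mathbb P_n\rho_\tau(y-Xb-\Psi^\top\eta)-\eta^\top\sum_jg_jM_j(\beta_0,\hat\gamma(\beta_0)),\tag{1}$$
and let $\hat\beta_g^*$ minimize $|\hat\theta_g^*(b)|$ over $\mathcal B$. With $e_g^*=g\circ S(\beta_0)+S(\hat\beta_g^*,\hat\gamma_g^*(\hat\beta_g^*))-e$, their statistics are as follows, up to factors that cancel.

| Test | Statistic | Bootstrap statistic |
|---|---|---|
| $T$ | $\lvert\hat\beta-\beta_0\rvert$ | $\lvert\hat\beta_g^*-\hat\beta\rvert$ |
| $T_{CR}$ | $\lvert\hat\beta-\beta_0\rvert/\lVert e\rVert$ | $\lvert\hat\beta_g^*-\hat\beta\rvert/\lVert e_g^*\rVert$ |
| $AR$ | $\lvert\hat\theta(\beta_0)\rvert$ | $\lvert\hat\theta_g^*(\beta_0)-\hat\theta(\beta_0)\rvert$ |

Their studentized AR test coincides with $AR$ here. Say that $g$ is *counted* if its bootstrap statistic is at least the sample statistic. A test rejects when at most $m=\lfloor\alpha2^J\rfloor$ vectors are counted. Throughout, $\alpha\le1/4$ and $m\ge2$. We need two conventions.

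* **(a)** The vectors $\pm\iota$ are always counted. Under the null they tie with the sample statistic in the limit.
* **(b)** If (1) is unbounded below, so that the bootstrap estimator does not exist, then $g$ is counted.

Remark 3.5 explains which results depend on them. Finally, let $\bar g=\sum_j\xi_jg_j$ and define
$$\kappa=\text{the $m$-th largest of the $2^J$ numbers }\bar g .$$
We have $\kappa<1$ because $m\ge2$. We have $\kappa>0$ because at most half of the $\bar g$ vanish and the rest are symmetric about zero. For equal shares, $\kappa\sqrt J$ tends to the normal quantile $z_{1-\alpha}$ as $J$ grows.

### 2.4 Secant Bootstrap Inference

For $v,w\in\mathbb R^J$, let $R(v;w)=\|v/(\iota^\top v)-w\|^2$, with $R=\infty$ if $\iota^\top v=0$. Define
$$\phi(v)=1\big\{\#\{g:|g^\top v|\ge|\iota^\top v|\}\le m\big\},$$
$$\phi_{CR}(v;w)=1\big\{\#\{g:R(g\circ v;w)\le R(v;w)\}\le m\big\}.$$
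We propose the following procedure.

**Step 1:** Let $\hat h=\inf\{h>0:|\iota^\top(S(\hat\beta-h)-S(\hat\beta+h))|\ge2\|e\|\}$.

**Step 2:** Let $\hat D=(S(\hat\beta-\hat h)-S(\hat\beta+\hat h))/(2\hat h)$, $\hat q=\iota^\top\hat D$, and $\hat w=\hat D/\hat q$.

**Step 3:** With $\hat Y(b)=e/\hat q+(\hat\beta-b)\hat w$, report
$$\mathcal C=\{b\in\mathbb R:\phi(\hat Y(b))=0\}\quad\text{or}\quad\mathcal C_{CR}=\{b\in\mathbb R:\phi_{CR}(\hat Y(b);\hat w)=0\}.$$
If a step is undefined, report $\mathbb R$. The procedure uses only the unperturbed profile regressions of Section 2.2.

## 3 Assumptions and Asymptotic Results

### 3.1 Main Assumptions

The first assumption is used for local alternatives and for the secant bootstrap. In it, $\beta$ may depend on $n$.

**Assumption 1.** There are $r_n\to\infty$, $q\ne0$, and $w\in\mathbb R^J$ with $\iota^\top w=1$ such that:

(i) $\zeta_n=r_nS(\beta)/q$ converges in distribution to $\zeta$, whose coordinates are independent $N(0,\sigma_j^2)$ with $\sigma_j>0$. Also, $r_n(\hat\beta-\beta)=\iota^\top\zeta_n+o_p(1)$.

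(ii) For every $C$, $\sup_{|x|\le C}\|r_n\{S(\beta+x/r_n)-S(\beta)\}+xqw\|=o_p(1)$.

(iii) If $\beta_0=\beta-\mu/r_n$ and $Y_n=\zeta_n+\mu w$, then for each $g$, (1) is bounded w.p.a.1, and
$$r_n(\hat\beta_g^*-\hat\beta)=g^\top Y_n+o_p(1),\qquad r_ne_g^*/q=g\circ Y_n-w\,g^\top Y_n+o_p(1).$$

**Remark 3.1.** These expansions hold under the conditions of WZ's Theorem 3.2. In their notation, $q=Q_{\Phi,X}$, $w_j=\xi_ja_j$, and $\sigma_j^2=\xi_j^2\Sigma_j/q^2$. Their Appendix G gives the expansion of $\hat\beta$ and part (iii). The statements about $S$ follow from the rate for $\hat\gamma(b)$ in their Lemma G.1 and their Assumptions 2(ii), 2(iii), and 3. Cluster $j$ is *strong* if $w_j\ne0$. If the clusters differ only in size, as with i.i.d. data, then $w=\xi$ and $\sigma_j^2$ is proportional to $w_j$.

The second assumption is used for fixed alternatives.

**Assumption 2.** The observations are i.i.d. from a fixed law with $\mathbb E(|y|+|X|+\|\Psi\|^2)<\infty$ and $\mathbb E\Psi\Psi^\top$ nonsingular. The conditional distribution of $y$ given $(X,W,Z)$ is continuous. For $b\in\mathcal B$, the function $Q(b,\eta)=\mathbb E\rho_\tau(y-Xb-\Psi^\top\eta)$ has a unique minimizer $(\gamma(b),\theta(b))$, which is continuous in $b$. Finally, $\beta\in\mathcal B$, and $\theta(b)=0$ if and only if $b=\beta$.

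### 3.2 Examples

In both examples, the data are i.i.d., $y=X\beta+U$, $W=1$, and $\mathcal B=[\beta-B,\beta+B]$. We write $d=\beta_0-\beta$ and take $0<|d|<B$.

**Example 1** (Gaussian IV). Let $\tau=1/2$ and $\Phi=Z$. The vector $(X,U,Z)$ is normal with zero means and unit variances. Its correlations are $\mathbb EZU=0$, $\mathbb EXZ=\pi>0$, and $\mathbb EXU=\varrho$, where $\pi^2+\varrho^2<1$. We take $1<B<1/|\varrho|$. The upper bound is the rank condition in WZ's Assumption 4(i).

**Example 2** (Randomized Experiment). Let $X=Z$ be Bernoulli($p$) with $0<p<1$, and let $\Phi=Z-p$. The error $U$ is independent of $Z$ and integrable. Its distribution function $F$ has a positive continuous density on $\mathbb R$, and $F(0)=\tau$.

Both examples satisfy Assumption 2, and every cluster is strong.

### 3.3 Power against Distant Local Alternatives

Let $k=\lfloor m/2\rfloor$.

**Theorem 3.1.** *Suppose Assumption 1 holds and $\beta_0=\beta-\mu/r_n$. The rejection probabilities of $T$ and $T_{CR}$ converge to*
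$$P(\mu)=\mathbb E\phi(\zeta+\mu w)\quad\text{and}\quad P_{CR}(\mu)=\mathbb E\phi_{CR}(\zeta+\mu w;w),$$
*and $P(0)=P_{CR}(0)=k/2^{J-1}$. Suppose further that all $w_j>0$.*

*(i) If $\sigma_j^2$ is proportional to $w_j$, then $P(\mu)\ge P_{CR}(\mu)$ for all $\mu$. If also $k\ge2$ and the $w_j$ are not all equal, the inequality is strict for every $\mu\ne0$.*

*(ii) If $k=1$, then $P(\mu)\ge P_{CR}(\mu)$ for all $\mu$ and all variances.*

**Theorem 3.2.** *Let $w=(\frac23-(J-2)\epsilon,\frac13,\epsilon,\dots,\epsilon)^\top$ and $\sigma_j^2=w_j$.*

*(i) If $\epsilon\to0$, $\mu\sqrt\epsilon\to\infty$, and $\mu\epsilon\to0$, then $P(\mu)\to1$ and $P_{CR}(\mu)\to1/2$.*

*(ii) There is a constant $C_J$ such that, for every sufficiently small fixed $\epsilon$ and all sufficiently large $\mu$,*
$$1-P(\mu)\le J\exp(-\epsilon\mu^2/2),\qquad 1-P_{CR}(\mu)\ge\exp(-C_J\epsilon^2\mu^2).$$

**Remark 3.2.** Theorem 3.1(ii) covers five clusters at the 10% level and six at the 5% level. Neither theorem contradicts the formal statement of WZ's Theorem 3.3. That result says that the event "$T$ rejects and $T_{CR}$ does not" has small limiting probability for large $|\mu|$. This already follows from $P_{CR}(\mu)\to1$, and it does not order the power functions. Theorem 3.2(ii) uses the same order of limits and shows that $(1-P_{CR})/(1-P)$ can diverge exponentially. Studentization does keep the advantage, identified by WZ, of allowing $w_j$ of both signs.

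### 3.4 Power against Fixed Alternatives

Fix $\beta_0\ne\beta$. We call a test *consistent* at $\beta_0$ if its rejection probability tends to one, and *blind* if it tends to zero. If a test is blind on an interval, the expected length of its confidence set does not tend to zero. Intervals below have positive length.

**Theorem 3.3.** *In Example 1, every program (1) is bounded w.p.a.1. Let $\varrho^*=(1-\kappa^2)/(1+\kappa^2)$.*

*(i) If $2\varrho d/(1+d^2)<\varrho^*$, then $T$ is consistent. This holds for all $d$ when $|\varrho|<\varrho^*$.*

*(ii) If $2\varrho d/(1+d^2)>\varrho^*$ and $2\varrho d\le1$, then $T$ is blind. If $\kappa>1/\sqrt3$, this holds on an interval of $d$ whenever $|\varrho|>\varrho^*$.*

*(iii) For any $J$ and any cluster shares, there are an interval $I$ and $\varrho_1<1$ such that $T$ is blind at every $d\in I$ whenever $\varrho>\varrho_1$.*

**Remark 3.3.** The threshold $\varrho^*$ does not involve the instrument's strength. It is sharp when $\kappa>1/\sqrt3$; we do not claim this for smaller $\kappa$. Five equal clusters at the 10% level give $\kappa=3/5$ and $\varrho^*=8/17$. The shares $(5,8,12,19,30,48,75,117,186)/500$ from WZ's simulations give $\kappa=0.664$ and $\varrho^*\approx0.39$ at that level. With those shares and $\varrho=1/2$, each value in $[\beta+0.48,\beta+1]$ belongs to the 90% confidence set w.p.a.1.

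**Theorem 3.4.** *Consider $T$ and $AR$ in Example 2.*

*(i) If $\kappa\le\tau$, both tests are consistent for every $p$, every $d$, and every log-concave error density.*

*(ii) If $\kappa>\tau$, there are $p$, $B$, and a log-concave density for which both are blind on an interval. If $\kappa>1/2$, these can be chosen so that every program (1) is bounded w.p.a.1.*

*(iii) For any $J$ and any cluster shares, there are $p$, $B$, and $F$ for which both are blind on an interval and every program (1) is bounded w.p.a.1.*

**Theorem 3.5.** *(i) If Assumption 2 holds and $\kappa<\tau/(1-\tau)$, then $T_{CR}$ is consistent at every $\beta_0\in\mathcal B\setminus\{\beta\}$.*

*(ii) Suppose $\kappa>\tau/(1-\tau)$. In Example 2, take any $F$ and $p$, and any $d$ with*
$$F\big(\max\{(1-p)d,\,-pd\}\big)>\tau(1+1/\kappa),$$
*an inequality that holds for all large $|d|$. Then w.p.a.1, (1) is unbounded for every $g$ with $\bar g\ge\kappa$. Consequently, all three tests are blind.*

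**Remark 3.4.** The mechanism is simple in Example 2. Suppose a false null places a fraction $a$ of one treatment arm below the fitted quantile. The draw $g$ then estimates that arm's quantile at level $\tau-\bar g(a-\tau)$. This reflected quantile may be farther from the truth than the null value is, and the level may even be negative.

For equal clusters, the two thresholds correspond to
$$J\approx z_{1-\alpha}^2/\tau^2\quad\text{and}\quad J\approx z_{1-\alpha}^2(1-\tau)^2/\tau^2,$$
or roughly 160 and 130 when $\tau=\alpha=0.1$. With 16 equal clusters and the same $\tau$ and $\alpha$, we have $\kappa=3/8$. In a balanced experiment with normal errors, all three tests are then blind to every value more than 1.9 error standard deviations from the truth. At the median, by contrast, Theorem 3.5(i) always applies. Thus $T_{CR}$ has limiting power one wherever Theorem 3.3 gives $T$ limiting power zero.

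**Remark 3.5.** Convention (a) gives the two Wald tests the same limiting size in Theorem 3.1. Without it, the consistency results are unchanged, and the blindness results hold with $\kappa$ replaced by the $(m+1)$-th largest $\bar g$. Convention (b) matters only for the blindness in Theorem 3.5(ii), and in Theorem 3.4(ii) when $\kappa\le1/2$. In particular, the failure of $T_{CR}$ is a failure of the bootstrap estimator to exist. The tests $T$ and $AR$ fail even when it exists.

### 3.5 Inference with the Secant Bootstrap

Let $J_s$ be the number of strong clusters.

**Theorem 3.6.** *Suppose Assumptions 1(i) and 1(ii) hold.*

*(i) For $\beta_0=\beta-\mu/r_n$, we have $\mathbb P(\beta_0\notin\mathcal C)\to P(\mu)$ and $\mathbb P(\beta_0\notin\mathcal C_{CR})\to P_{CR}(\mu)$. In particular, both sets have limiting coverage $1-k/2^{J-1}\ge1-\alpha$.*

*(ii) If $2^{J-J_s+1}\le m$, then $\sup_{b\in\mathcal C_{CR}}|b-\beta|=O_p(r_n^{-1})$. If also all $w_j\ge0$, the same holds for $\mathcal C$.*

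**Remark 3.6.** The condition in (ii) is WZ's condition for local power: $J_s\ge5$ at the 10% level and $J_s\ge6$ at the 5% level. The theorem allows heterogeneous and weak clusters and within-cluster dependence, and the rate $r_n$ need not be known. It does require $q\ne0$. For inference robust to weak identification, $AR$ can be replaced by the familiar score test $\phi(S(\beta_0))$. By Lemma G.1(i), that test is consistent at every quantile under Assumption 2.

## Appendix A: Proof of Theorem 3.1

Write $R(v)=R(v;w)$ and $Y=\zeta+\mu w$. For $A\subset\{1,\dots,J\}$, let $g_A$ equal $-1$ exactly on $A$, and put $v(A)=\sum_{j\in A}v_j$.

**Step 1.** Assumptions 1(i) and 1(ii) give
$$r_n(\hat\beta-\beta_0)=\iota^\top Y_n+o_p(1),\qquad r_ne/q=Y_n-w\,\iota^\top Y_n+o_p(1).\tag{2}$$
With Assumption 1(iii), the two families of bootstrap statistics, multiplied by $r_n$ and $|q|$ respectively, converge jointly to $|g^\top Y|$ and $R(g\circ Y)^{-1/2}$. The sample statistics converge to the values at $g=\iota$.

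Both limits are unchanged by $g\mapsto-g$, and almost surely there are no other ties. This is clear for $|g^\top Y|$. For $R$, let $g'\ne\pm g$. Near a point with $g^\top v=0\ne g'^\top v$, the function $R(g\circ v)$ is unbounded and $R(g'\circ v)$ is bounded. They are therefore distinct rational functions and agree only on a null set.

Convention (a) and the continuous mapping theorem now give the limits $P$ and $P_{CR}$. Each limiting test rejects exactly $2k$ points of almost every orbit $\{g\circ v:g\in\mathbf G\}$. Since the law of $\zeta$ is invariant to sign changes, both have size $k/2^{J-1}$.

**Step 2.** Let $\ell_j=w_j/\sigma_j^2$. The density of $Y$ relative to $\zeta$ is $c_\mu\exp(\mu\ell^\top v)$ with $c_\mu>0$. Either test $\varphi$ is even, so sign invariance gives
$$\mathbb E\varphi(Y)=c_\mu2^{-J}\,\mathbb E\sum_{g}\varphi(g\circ\zeta)\cosh\big(\mu\ell^\top(g\circ\zeta)\big).\tag{3}$$
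If $\ell$ is proportional to $\iota$, then $\phi$ selects the $2k$ largest hyperbolic cosines. For $\mu\ne0$ this selection is almost surely the unique maximizer of the sum. If $k=1$, then $\phi$ selects $g=\pm\operatorname{sign}(\zeta)$, which maximizes the sum for every positive $\ell$. This proves both weak inequalities.

**Step 3.** For strictness, it suffices by (3) to show that the tests differ on a set of positive measure. Let
$$v^0=(-(k-1),1,2,4,\dots,2^{J-2})^\top,$$
so that $\iota^\top v^0=2^{J-1}-k>0$. The pairs $\pm g$ with $|g^\top v^0|\ge\iota^\top v^0$ correspond to the sets $A$ with $v^0(A)\le0$. By uniqueness of binary expansions, exactly $k-1$ sets have $v^0(A)<0$. Exactly one nonempty set $A_0$ has $v^0(A_0)=0$, and $|A_0|\ge2$ because $k\ge2$. Hence, for $v$ near $v^0$ with $v(A_0)\ne0$, the test $\phi$ rejects exactly one of $v$ and $g_{A_0}\circ v$. Which one it rejects depends on the sign of $v(A_0)$.

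Relabel the clusters so that $w$ is not constant on $A_0$. There is then $v^1$ arbitrarily close to $v^0$ with $v^1(A_0)=0$ and $\sum_{j\in A_0}w_jv_j^1\ne0$. Because
$$R(v)=\frac{\|v\|^2}{(\iota^\top v)^2}-\frac{2w^\top v}{\iota^\top v}+\|w\|^2,$$
we have $R(v^1)\ne R(g_{A_0}\circ v^1)$. The order of $R(v)$ and $R(g_{A_0}\circ v)$ is thus constant on a ball around $v^1$. On half of this ball, $\phi$ rejects the point with the larger $R$ and accepts the other. The test $\phi_{CR}$ never does so. ∎

## Appendix B: Proof of Theorem 3.2

The test $\phi$ rejects whenever all $Y_j>0$, and $\mathbb P(Y_j\le0)\le\exp(-\mu^2w_j/2)$. This proves both claims about $P$.

For $P_{CR}$, let $\epsilon\le1/(8J)$. Consider a positive vector $v=w+\delta$ with $\iota^\top v=1$ and $|\delta_j|<\epsilon$ for $j\ge3$. Take a nonempty $A\subset\{3,\dots,J\}$. Let $v_A$ equal $v$ on $A$ and zero elsewhere, and put $a=v(A)$, so that $0<a<2J\epsilon\le1/4$. Then
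$$\frac{g_A\circ v}{1-2a}-w=\delta+\frac{2(av-v_A)}{1-2a},$$
and hence
$$R(g_A\circ v)-R(v)=\frac{4a}{1-2a}\left[\delta^\top v-\frac{\delta^\top v_A}{a}+\frac{\|av-v_A\|^2}{a(1-2a)}\right].$$
The second term in brackets is at most $\epsilon$ in absolute value. Since $\|av-v_A\|\le2a$, the third is at most $8a\le16J\epsilon$. We obtain two implications.

* If $\delta^\top v<-17J\epsilon$, all $2^{J-1}>m$ vectors with $g_1=g_2$ are counted, so $\phi_{CR}$ accepts.
* If $\delta^\top v>17J\epsilon$, the only counted vectors with $g_1=g_2$ are $\pm\iota$.

(i) By scale invariance we may take $v=Y/\iota^\top Y$, so $\delta=(\zeta-w\iota^\top\zeta)/(\mu+\iota^\top\zeta)$. Then $\|\delta\|=O_p(1/\mu)$, and $\delta_j=O_p(\sqrt\epsilon/\mu)=o_p(\epsilon)$ for $j\ge3$. The implications therefore apply w.p.a.1. Moreover,
$$\mu\,\delta^\top v=w^\top\zeta-\|w\|^2\iota^\top\zeta+o_p(1)\rightsquigarrow N(0,2/81).$$
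As $\mu\epsilon\to0$, each of the two cases has limiting probability $1/2$. If $g_1\ne g_2$, then $(g\circ v)/g^\top v$ tends in probability to $(2,-1,0,\dots,0)^\top$. So $R(g\circ v)$ has a positive limit while $R(v)\to_p0$, and such $g$ are not counted w.p.a.1. Thus $P_{CR}\to1/2$.

(ii) Let $\delta^\circ=60J\epsilon(-1,1,0,\dots,0)^\top$ and $v^\circ=w+\delta^\circ$. For small $\epsilon$,
$$\delta^{\circ\top}v^\circ=-20J\epsilon+O(\epsilon^2)<-17J\epsilon .$$
Hence $\phi_{CR}$ accepts on an open cone containing $v^\circ$. For large $\mu$, this cone contains the unit ball around $\mu v^\circ$. Therefore
$$1-P_{CR}(\mu)\ge\mathbb P(\|\zeta-\mu\delta^\circ\|<1)=\exp\Big(-\frac{\mu^2}2\sum_{j\le2}\frac{(\delta_j^\circ)^2}{w_j}+O(\mu)\Big).$$
Since $w_1,w_2\ge1/3$, the claim follows. ∎

## Appendix C: Proof of Theorem 3.3

We use the notation and lemmas of Appendix G. Changing the signs of $X$ and $Z$ changes those of $\varrho$ and $d$, so we may take $d>0$. Write $x=b-\beta$ and
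$$\omega(x)=\sqrt{1-2\varrho x+x^2},\qquad\nu(x)=\sqrt{\omega(x)^2-\pi^2x^2},\qquad h(x)=x/\omega(x).$$
On $[-B,B]$ we have $h'(x)=(1-\varrho x)/\omega(x)^3>0$. The function $\nu$ is positive and convex. The identity
$$(\nu\nu')^2=(1-\pi^2)\nu^2-(1-\pi^2-\varrho^2)$$
shows that $|\nu'|<\sqrt{1-\pi^2}$.

**Step 1.** We solve the population program. We have $y-Xb=-\pi xZ+\nu(x)N_x$, where $N_x$ is standard normal and independent of $Z$. Thus $\gamma(b)=0$ and $\theta(b)=-\pi x$. For a centered $V$ that is jointly normal with $Z$,
$$\mathbb E[(\tfrac12-1\{V\le0\})Z]=f_0\operatorname{corr}(V,Z),$$
where $f_0$ is the standard normal density at zero. It follows that $s=(0,-f_0\pi h(d))^\top$.

The first-order conditions for $Q_u$ are therefore $r=0$ and $\operatorname{corr}(y-Xb-tZ,Z)=u\pi h(d)$. As $|u\pi h(d)|<1$, they have the unique solution $t=-H_u(x)$, where
$$H_u(x)=\pi x+c_u\nu(x),\qquad\frac{c_u}{\sqrt{1+c_u^2}}=u\pi h(d).$$
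By Lemma G.1(ii), all programs are bounded w.p.a.1, and $\hat\beta_g^*-\beta$ approaches the set of minimizers of $|H_{\bar g}|$ on $[-B,B]$. Since $\operatorname{corr}(y-Xb,Z)=-\pi h(x)$,
$$H_u(x)=0\iff h(x)=-u\,h(d).\tag{4}$$

**Step 2.** Let $\lambda=\omega(d)/\omega(-d)$, so that $h(-d)=-\lambda h(d)$. Direct calculation shows that $\lambda-\kappa$ has the sign of $\varrho^*-2\varrho d/(1+d^2)$. If $-1<u<\lambda$, then (4) has a unique root in $[-B,B]$, and it lies in $(-d,d)$. Draws with such $\bar g$ are not counted w.p.a.1. Lemma G.2 gives (i).

**Step 3.** If $u>\lambda$, then $c_u>0$. By (4), $H_u$ is positive on $[-d,d]$, and it is convex. Suppose that
$$H_u'(-d)>0\quad\text{or}\quad H_u'(d)<0.\tag{5}$$
Then $|H_u|$ takes a smaller value just outside $[-d,d]$ than anywhere inside it. Its compact set of minimizers is disjoint from $[-d,d]$, so draws with $\bar g=u$ are counted w.p.a.1.

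For (ii), the condition $2\varrho d\le1$ gives $h(d)\le1$, and so $c_u\le\pi/\sqrt{1-\pi^2}$. Hence $H_u'>0$ everywhere, (5) holds for all $u\in[\kappa,1]$, and Lemma G.2 applies. Now let $\kappa>1/\sqrt3$, so that $\varrho^*<1/2$, and let $\varrho>\varrho^*$. At $d=\min\{1,1/(2\varrho)\}$,
$$2\varrho d/(1+d^2)\ge\min\{\varrho,1/2\}>\varrho^*.$$
Both conditions in (ii) then hold for all slightly smaller $d$. Negative $\varrho$ follows by symmetry.

For (iii), choose a compact interval $I\subset(\frac{1-\kappa}{1+\kappa},1)$ that avoids the finitely many points $1/(1+\bar g)$ with $\bar g\ge\kappa$. As $\varrho\to1$, necessarily $\pi\to0$. Uniformly over $d\in I$ and admissible $\pi$,
$$\lambda\to\frac{1-d}{1+d}<\kappa,\qquad\frac{H_u'(\pm d)}{\pi}\to1-\frac{ud}{1-d}.$$
For each $u=\bar g\ge\kappa$, the last limit is bounded away from zero on $I$. So $u>\lambda$ and (5) hold once $\varrho$ is close to one, and Lemma G.2 applies. ∎

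## Appendix D: Proof of Theorem 3.4

**Step 1.** Write $x=b-\beta$, $p_1=p$, and $p_0=1-p$. Parametrize $\eta$ by the fitted values $a_z=r+t(z-p)$ for $z=0,1$. Then $Q=\sum_zp_z\mathbb E\rho_\tau(U-xz-a_z)$, which gives $\theta(b)=-x$ and $\gamma(b)=-px$. Hence $\psi=\tau-1\{U\le d_Z\}$, where $d_1=(1-p)d$ and $d_0=-pd$. It follows that
$$\frac{\partial Q_u}{\partial a_z}=p_z\{F(xz+a_z)-\tau_z(u)\},\qquad\tau_z(u)=\tau-u\{F(d_z)-\tau\}.$$

If $\tau_z(u)<0$, take $a_z=-1$ and $a_{1-z}=0$. This gives $K_u(\eta)=p_z\tau_z(u)<0$, so the program is unbounded w.p.a.1 by Lemma G.1(iii).

If both $\tau_z(u)\in(0,1)$, the unique minimizer has $t=-x+\Delta_u$, where
$$\Delta_u=F^{-1}(\tau_1(u))-F^{-1}(\tau_0(u)).$$
By Lemma G.1, the bootstrap statistics for $AR$ and $T$ tend to $|\Delta_u|$ and $\min\{|\Delta_u|,B\}$, and both sample statistics tend to $|d|$. So, w.p.a.1, the draw is counted if $|\Delta_u|>|d|$ and is not counted if $|\Delta_u|<|d|$. For $u\le0$, both $\tau_z(u)$ automatically lie in $(0,1)$.

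**Step 2.** We prove (i). If a density is log-concave, so are $F$ and $1-F$ (Bagnoli and Bergstrom, 2005). Thus, for $c>0$, $F(c)F(-c)\le\tau^2$ and $(1-F(c))(1-F(-c))\le(1-\tau)^2$. Rearranging,
$$\tau-F(-c)\ge\frac{\tau\{F(c)-\tau\}}{F(c)}>\tau\{F(c)-\tau\},$$
$$F(c)-\tau\ge\frac{(1-\tau)\{\tau-F(-c)\}}{1-F(-c)}>\tau\{\tau-F(-c)\}.$$
For $0<u\le\tau$, these inequalities give $F(-|d_z|)<\tau_z(u)<F(|d_z|)$. The same bounds hold for $-1<u\le0$, because $\tau_z(u)$ is then an average of $\tau$ and $F(d_z)$ with positive weight on $\tau$. So $|\Delta_u|<|d_0|+|d_1|=|d|$, and Lemma G.2 applies.

**Step 3.** We prove (ii). Choose $a\in(\tau/\kappa,1)$ such that $\tau-\bar g(a-\tau)\ne0$ for all $g$. If $\kappa>1/2$, also take $a<2\tau$. Put $c=\log(a/\tau)$ and use the log-concave density
$$f(x)=\begin{cases}\tau\exp(x),&x\le c,\\ a\exp\{-a(x-c)/(1-a)\},&x>c.\end{cases}$$
Then $F(0)=\tau$, $F(c)=a$, and $F(-c)=\tau^2/a$. Let $d=c/(1-p)$. Since $\kappa>\tau/a$, for all $u\in[\kappa,1]$,
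$$\tau_1(u)\le\tau-\kappa(a-\tau)<F(-c),\qquad\tau<\tau_0(u)<2\tau\le1 .$$
For small $p$ we therefore have $\tau_1(u)<F(-d)$. For each $u=\bar g\ge\kappa$, either $\tau_1(u)<0$, or $\tau_1(u)>0$ and $\Delta_u<-d$. If $a<2\tau$, then both $\tau_z(u)\in(0,1)$ for every $u\in[-1,1]$, so all programs are bounded w.p.a.1. These finitely many strict inequalities persist on an interval of $d$, and Lemma G.2 applies.

**Step 4.** For (iii), take $p=1/2$, $d=2$, and any admissible $F$ with $F(-1)=\tau/2$ and $F(2)<\tau+\kappa\tau/2$. Both $\tau_z(u)$ lie in $(0,1)$ for all $u\in[-1,1]$. For $u\ge\kappa$, we have $\tau_0(u)>F(2)$ and $\tau_1(u)<\tau$, so $\Delta_u<-2$. The conclusion follows as in Step 3. ∎

## Appendix E: Proof of Theorem 3.5

(i) Fix $g$ with $u=\bar g\in(-1,\kappa]$. Because $\psi\in\{\tau-1,\tau\}$ and $\kappa<\tau/(1-\tau)$, both possible values of $-u\psi$ lie strictly between $\tau-1$ and $\tau$. Hence there is $c>0$ with $\rho_\tau(x)+u\psi x\ge c|x|$ for all $x$. Taking $x=-\Psi^\top\eta$ gives
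$$K_u(\eta)\ge c\,\mathbb E|\Psi^\top\eta|>0\quad\text{for }\eta\ne0 .$$
By Lemma G.1(iii), the program is bounded w.p.a.1.

By (6) and Lemma G.1(i),
$$e_{g,j}^*=\xi_j(g_js_\Phi+L_n)+o_p(1),$$
where $L_n$ is the last coordinate of $M(\hat\beta_g^*,\hat\gamma_g^*(\hat\beta_g^*))$ and does not depend on $j$. Since $g$ has entries of both signs, $\|e_g^*\|\ge|s_\Phi|\min_j\xi_j-o_p(1)$. As $\mathcal B$ is compact, the bootstrap statistic is $O_p(1)$. The sample statistic diverges, because $e\to_p0$ and $\hat\beta\to_p\beta\ne\beta_0$. Lemma G.2 gives consistency.

(ii) The displayed condition says that $\tau_z(\kappa)<0$ for some $z$, in the notation of Appendix D. Then $\tau_z(u)<0$ for all $u\ge\kappa$, and Step 1 of Appendix D and Lemma G.2 apply. The condition holds for large $|d|$ because $\tau(1+1/\kappa)<1$. ∎

## Appendix F: Proof of Theorem 3.6

By (2), which does not use Assumption 1(iii), $r_n\|e\|/|q|$ converges in distribution to $\|\zeta-w\iota^\top\zeta\|$. This limit is almost surely positive. Assumptions 1(i) and 1(ii) also give, uniformly over bounded $x\ge0$,
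$$r_n\{S(\hat\beta-x/r_n)-S(\hat\beta+x/r_n)\}=2xqw+o_p(1).$$
Summing the coordinates shows that $r_n\hat h=r_n\|e\|/|q|+o_p(1)$. Thus $r_n\hat h$ and its reciprocal are both $O_p(1)$. Evaluating the display at $x=r_n\hat h$ gives $\hat D\to_pqw$, so $\hat q\to_pq$ and $\hat w\to_pw$.

(i) By (2), $r_n\hat Y(\beta_0)=Y_n+o_p(1)$. Both tests are scale invariant. By Step 1 of Appendix A, they are almost surely continuous at $(Y,w)$. The claim follows.

(ii) The map $(v,w')\mapsto R(v;w')\in[0,\infty]$ is continuous where $v\ne0$. We have $R(w;w)=0$. Also, $R(g\circ w;w)=0$ if and only if $g$ is constant on the strong clusters, and there are $2^{J-J_s+1}\le m$ such $g$. Hence there is $\delta>0$ such that $\phi_{CR}(v;w')=1$ whenever $\|v-w\|<2\delta$ and $\|w'-w\|<\delta$. Now
$$\frac{\hat Y(b)}{\hat\beta-b}=\hat w+\frac{e}{\hat q(\hat\beta-b)}.$$
On the event $\|\hat w-w\|<\delta$, every $b$ with $|b-\hat\beta|>\|e\|/(\delta|\hat q|)$ is therefore rejected. This radius and $\hat\beta-\beta$ are both $O_p(r_n^{-1})$.

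If all $w_j\ge0$, then $|g^\top w|<1$ unless $g$ is constant on the strong clusters. The same argument then applies to $\phi$. ∎

## Appendix G: Technical Lemmas

Suppose Assumption 2 holds and fix $\beta_0\in\mathcal B\setminus\{\beta\}$. Let
$$\psi=\tau-1\{y\le X\beta_0+W^\top\gamma(\beta_0)\},\qquad s=\mathbb E\psi\Psi,$$
and let $s_\Phi$ be the last coordinate of $s$. Define
$$Q_u(b,\eta)=Q(b,\eta)-u\,s^\top\eta,\qquad K_u(\eta)=\mathbb E\rho_\tau(-\Psi^\top\eta)-u\,s^\top\eta .$$
The function $M(b,r)=\mathbb E(\tau-1\{y\le Xb+W^\top r\})\Psi$ is bounded and continuous. Each coordinate of its integrand ranges over a VC-subgraph class with an integrable envelope. Such classes obey the uniform law of large numbers (van der Vaart and Wellner, 1996, Sections 2.4 and 2.6), so
$$\sup_{b,r}\|M_j(b,r)-\xi_jM(b,r)\|\to_p0.\tag{6}$$

**Lemma G.1.** *Fix $g$ and let $u=\bar g$.*

*(i) We have $\hat\beta\to_p\beta$, $\hat\theta(\beta_0)\to_p\theta(\beta_0)$, $e\to_p0$, and $M_j(\beta_0,\hat\gamma(\beta_0))\to_p\xi_js$. Moreover, $s_\Phi\ne0$.*

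*(ii) Suppose $Q_u(b,\cdot)$ has a unique minimizer that is continuous in $b\in\mathcal B$. Then (1) is bounded w.p.a.1, and its solutions converge in probability to that minimizer, uniformly in $b$.*

*(iii) If $K_u(\eta)<0$ for some $\eta$, then w.p.a.1 (1) is unbounded for all $b$. If $K_u(\eta)>0$ for all $\eta\ne0$, then w.p.a.1 it is bounded and attains its minimum for all $b$.*

*Proof.* Let $\hat v\to_pv$, and suppose $Q(b,\eta)-v^\top\eta$ has a unique minimizer $\eta(b)$ that is continuous in $b$. Fix $\delta>0$. By compactness, the excess of this objective over its minimum is bounded away from zero on $\{b\in\mathcal B,\ \|\eta-\eta(b)\|=\delta\}$. The sample objective with perturbation $\hat v$ converges uniformly on compact sets, because $\rho_\tau$ is Lipschitz. By convexity, w.p.a.1 its minimizers exist and lie within $\delta$ of $\eta(b)$ for all $b$.

Taking $\hat v=0$ gives uniform consistency of $(\hat\gamma(b),\hat\theta(b))$, and hence consistency of $\hat\beta$. The other limits in (i) follow from (6) and the first-order condition $M(\beta,\gamma(\beta))=0$. The convex function $t\mapsto Q(\beta_0,(\gamma(\beta_0),t))$ is uniquely minimized at $\theta(\beta_0)\ne0$. Its derivative at zero, which equals $-s_\Phi$, is therefore nonzero.

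Taking $\hat v=\sum_jg_jM_j(\beta_0,\hat\gamma(\beta_0))\to_pus$ gives (ii).

For (iii), the objective (1) differs from $\mathbb P_n\rho_\tau(-\Psi^\top\eta)-\hat v^\top\eta$ by at most $\mathbb P_n|y-Xb|$. This function of $\eta$ is positively homogeneous and converges to $K_u$ uniformly on the unit sphere. Both claims follow. ∎

**Lemma G.2.** *If w.p.a.1 no $g$ with $-1<\bar g\le\kappa$ is counted, the test is consistent. If w.p.a.1 every $g$ with $\bar g\ge\kappa$ is counted, the test is blind.*

*Proof.* At most $m-1$ vectors have $\bar g>\kappa$, and at least $m$ have $\bar g\ge\kappa$. The only vector with $\bar g=-1$ is $-\iota$, which is always counted. The count is thus at most $m$ in the first case and at least $m+1$ in the second. ∎
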